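# THE OPTIMAL COMPLEXITY EXPONENT OF METHODS BUILT ON GRADIENTS AND INEXACT NEWTON DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper studies the minimization of a $\mu$-strongly convex function with an $M$-Lipschitz Hessian, with no bound on the dimension or on the largest Hessian eigenvalue. The methods considered use exact values, exact gradients, and Newton directions computed to a fixed relative accuracy $\varepsilon\in(0,1/2]$ in the Hessian norm. Let $\Delta=M^2(f(x_0)-f^*)/\mu^3$. A straight linesearch reaches the level $f-f^*\le\mu^3/M^2$ with $O(\Delta^{7/16})$ directions. We prove that, for worst case errors, the exponent $7/16$ is optimal, however small $\varepsilon$ is. The lower bound covers all deterministic methods and all methods which move in the span of the vectors received, so it includes curved searches, momentum and exact subspace minimization. In contrast, a quadratic curve built from an old factorization of the Hessian needs only $O(\Delta^{7/24}\log^2\Delta)$ linear solves and $O(\log\Delta)$ factorizations, provided $\mu$, $M$ and a bound on $\Delta$ are known.

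## Introduction

We consider the problem

$$\text{(A)}\qquad \min\{f(x): x\in R^n\}$$

where $f$ is $\mu$-strongly convex and its Hessian is $M$-Lipschitz. Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$, and let $N=-H^{-1}g$ be the Newton direction. Newton's method converges quadratically once $f-f^*$ is a small multiple of $\mu^3/M^2$. The main cost lies in reaching this region, and it is measured in terms of

$$\Delta=M^2(f(x_0)-f^*)/\mu^3 .$$

Ben-Tal and De Hulsters [3] proposed to replace the straight Newton step by a step along a curve,

$$x\leftarrow x+td+\tfrac12t^2z. \tag{1}$$

In their Second Order Steepest Descent method (SOSD), $d$ is a multiple of $N$ and $z$ is a multiple of $-g$. Their aim was to obtain the global behavior of a trust region method without altering the Newton system. Their analysis does not count iterations, and it leads to the following question. How fast can a method be, if it combines gradients and Newton directions in the best possible way?

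We answer this question for directions computed to finite accuracy. Put $\|p\|_H^2=p^THp$, and call $d$ an **$\varepsilon$-Newton direction** if

$$\|d-N\|_H\le\varepsilon\|N\|_H. \tag{2}$$

Such directions result, for example, when $H$ is replaced by a spectral approximation, as in [14].

For $\varepsilon\le 1/2$, a backtracking linesearch needs $O(\Delta^{7/16})$ directions (Section 1). Our main result, proved in Sections 2 and 3, is that for every fixed $\varepsilon>0$ and $\delta>0$, and all large $\Delta$, more than $\Delta^{7/16-\delta}$ directions are necessary in the worst case. This holds for every deterministic method, and for every method which stays in the span of the gradients and directions received. Any prescribed number of additional gradient evaluations is allowed. The dimension and the largest Hessian eigenvalue of the example grow with that number. The case $\varepsilon=0$ is not covered.

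A curve of the form (1) does help if the right hand side of the Newton system may be changed. In Section 4 we factorize the Hessian at one point and use the factorization for gradients taken at other points. With known problem constants, this lowers the exponent to $7/24$. Thus an old factorization, properly used, is polynomially better than any use of fresh inexact Newton directions.

**Table 1: Exponents of $\Delta$ in the iteration count (logarithms ignored)**

| method | linear system | exponent |
|---|---|---|
| damped Newton, self-concordant analysis [6], [12] | $Hd=-g$ | $1$ |
| path following [6] | $Hd=-g+t\nabla f(x_0)$ | $1/2$ |
| best use of gradients and $\varepsilon$-Newton directions (Theorems 1, 3) | $Hd\approx-g$ | exactly $7/16$ |
| curved chord method (Theorem 4) | old $H$, new gradients | $7/24$ |
| cubic regularization [13] | $(H+\lambda I)d=-g$ | $1/4$ |
| accelerated regularization [10], [2] | $(H+\lambda I)d=-g$ | $1/7$ |

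The closest general lower bound known to us is that of Arjevani, Shamir and Shiff [2]. It allows arbitrary use of the Hessian and has exponent $1/7$. Karimireddy, Stich and Jaggi [9] give an example in which a trust region is better than a Newton linesearch. Shea and Schmidt [15] study exact searches and gradient-Newton hybrids under an upper bound on $H$. Hanzely, Abdukhakimov and Takáč [8] obtain fast stepsize rules under assumptions stated in local norms. The reuse of Hessians, in regularized systems, is studied in [5] and [16].

Our example uses several familiar devices. These are the maximum of shifted linear functions and the resisting oracle [11], smoothing by a soft maximum [7], the discovery of one coordinate at a time [4], and the decomposition of an interval into blocks of a tree. Making Hessians uninformative at the points visited is an idea of [1].

The reason for the lower bound can be described informally. The directions which lead to the minimum have high curvature at every point the method can reach, although they become flat further on. They therefore contribute little to $\|N\|_H$, and an $\varepsilon$-Newton direction may omit them. The only new coordinate it must contain is flat at the current point, but becomes curved after a short step. When this coordinate is used up, another takes its place. A tree structure maintains this situation for almost $\Delta^{7/16}$ steps while keeping the function strongly convex.

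## §1. THE CLASS OF METHODS AND THE STRAIGHT LINE BOUND

Replacing $f$ by $(M^2/\mu^3)f(x_0+\mu x/M)$, we may assume $\mu=M=1$ and $x_0=0$. Condition (2) is invariant under this scaling and under all invertible linear changes of variables. Let $\mathcal F(\Delta)$ be the class of such normalized functions with $f(0)-f^*\le\Delta$. The task is to find $x$ with $f(x)-f^*\le1$.

A *method* selects points one after another and finally outputs a point. An *evaluation* at a selected point returns $f$ and $g$ exactly and, on request, an $\varepsilon$-Newton direction. The method has no control over the error in (2). We consider two kinds of methods.

**(D)** Deterministic methods. Every decision is a function of the earlier answers.

**(S)** Span methods. Every point, including the output, lies in the span of the gradients and directions received earlier. The coefficients are arbitrary. They may be random, or chosen with complete knowledge of $f$.

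When $N$ is replaced by the computed direction, class (S) contains SOSD with every choice of parameters and stepsizes. It also contains dogleg methods, momentum methods, and exact minimization over the span of all past vectors.

Throughout, $\nu=\|N\|_H$ is the Newton decrement. We shall often use

$$|g^Tp|\le\nu\|p\|_H\qquad\text{for all }p. \tag{1.1}$$

**Theorem 1** [Complexity of the Straight Linesearch]

Let $f\in\mathcal F(\Delta)$, $\Delta\ge1$ and $\varepsilon\le1/2$. Iterate $x\leftarrow x+td$, where $d$ is an $\varepsilon$-Newton direction and $t$ is the largest of $1,\frac12,\frac14,\dots$ with $f(x+td)\le f(x)+\frac14tg^Td$. Then $f-f^*\le1$ after at most $150\Delta^{7/16}$ iterations.

We first prove a lemma, which is also needed in later sections.

**Lemma 1**

*If* $\mu=M=1$, $x\ne x^*$, and

$$y=x^*-x,\quad E=f(x)-f^*,\quad Q=y^THy,\quad \Gamma=-g^Ty,\quad r=\|y\|^3,$$

*Then* $r\le(2E)^{3/2}$ and

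(i) $\Gamma-E\ge\frac13\min(Q,Q^2/r)$,

(ii) $Q\le2E+r$,

(iii) $E\le\max(\nu^2,\nu^{8/3})$.

**Proof** The bound on $r$ follows from strong convexity. The function $\psi(t)=f(x+ty)$ satisfies $\psi''(t)\ge\max(Q-tr,0)$. Inserting this in

$$\Gamma-E=\int_0^1(1-t)\psi''(t)\,dt,\qquad E=\int_0^1t\psi''(t)\,dt$$

gives (i) and (ii). By (1.1), $\Gamma\le\nu\sqrt Q$. If $Q\ge r$, then $E\le\nu\sqrt Q-Q/3\le\nu^2$. Otherwise, maximizing over $Q$,

$$E\le\nu\sqrt Q-\frac{Q^2}{3r}\le(3/4)^{4/3}\nu^{4/3}r^{1/3}\le\nu^{4/3}\sqrt E .$$

This proves (iii). ∎

**Proof of Theorem 1** Suppose $E>1$. Lemma 1 gives $\nu\ge E^{3/8}$. By (2), $-g^Td\ge\nu^2/2$ and $\|d\|\le\|d\|_H\le3\nu/2$. Hence

$$f(x+td)\le f(x)+tg^Td+\tfrac98t^2\nu^2+\tfrac9{16}t^3\nu^3,$$

and every $t\le\frac14\nu^{-1/2}$ is accepted. The step taken has $t\ge\frac18\nu^{-1/2}$, so it decreases $f$ by at least $\nu^{3/2}/64\ge E^{9/16}/64$. By concavity, $E^{7/16}$ decreases by at least $7/1024$. ∎

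## §2. A FUNCTION WHOSE NEWTON DIRECTIONS REVEAL ALMOST NOTHING

Fix an integer $q\ge4$ and put $h=4q-13$. In Sections 2 and 3, $C$ denotes constants depending only on $q$, and $b$ is an integer which is sufficiently large in terms of $q$. Define

$$W=b^{3q},\quad\gamma=W^{2/3},\quad T=b^7W,\quad\tau=b^{16}W,\quad\mu=\frac1{b^8W},\quad m=\frac{\mu}{\gamma^2}=b^{-7q-8},$$

$$\rho=b^{1/(h+1)},\qquad R_\ell=b^5W\rho^{-\ell-1}\quad(-1\le\ell\le h).$$

The numbers $R_\ell$ decrease from $R_{-1}=T/b^2$ to $R_h=b^4W$. Note also that $b^{h+1}\tau=b^{-4}/m$.

Take the complete $b$-ary tree of depth $h$, with leaves $1,\dots,b^h$ numbered from left to right. We identify a node $a$ with the set of its leaves. Its level $\ell(a)$ is defined by $|a|=b^{\ell(a)}$. There is a variable $s_a$ for every node, leaves included, and a block $\xi_l=(\xi_{l1},\dots,\xi_{lW})$ for every leaf $l$. The space $X$ of all $x=(s,\xi)$ has the Euclidean norm

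$$\|x\|^2=\gamma^{-2}\sum_a s_a^2+\sum_l\|\xi_l\|^2 .$$

We need three scalar functions. Let $\varphi(0)=0$ and $\varphi'(t)=t-\arctan t$, so that $\varphi''(t)=t^2/(1+t^2)$. The functions $\varphi'''$ and $t\varphi''-\varphi'$ are bounded, and

$$|\varphi'|\le|t|\varphi''\le3|\varphi'|,\qquad t\varphi'\ge t^2-2|t|,\qquad t^2\varphi''\ge t^2-1. \tag{2.1}$$

For a node $a$, with $R=R_{\ell(a)}$, let $\kappa_a(s)=\frac R4\log\cosh(2s/R)$. Then

$$|\kappa_a'|\le\tfrac12,\qquad\kappa_a''(0)=\frac1R,\qquad0<\kappa_a''\le\min\Big(\frac1R,\frac1{|s|}\Big),\qquad|\kappa_a'''|\le\frac4{R^2}. \tag{2.2}$$

Finally, let $\omega(s)=\frac12ms^2+\varphi(m^2s)/(m^4T)$. Then

$$\omega''\ge m,\qquad|s|\omega''\le3|\omega'|,\qquad\omega''\le2m\ \text{ for }|s|\le1/m. \tag{2.3}$$

Put

$$u_l=\sum_j\xi_{lj},\qquad P_l(x)=-lb\tau-u_l-\sum_{a\ni l}\big(s_a-\kappa_a(s_a)\big),$$

and define

$$f(x)=\tau\log\sum_l e^{P_l/\tau}+\sum_a\omega(s_a)+\sum_l\frac{u_l^2}{2T}+\sum_{l,j}\Big(\varphi(\xi_{lj})+\frac\mu2\xi_{lj}^2\Big). \tag{2.4}$$

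Let $k^*=(b^h-1)W$. For $0\le k\le k^*$ write $k=(i-1)W+j$ with $0\le j<W$. Let $V_k$ be the subspace in which only the following variables may be nonzero:

- the blocks $\xi_1,\dots,\xi_{i-1}$;
- the entries $\xi_{i1},\dots,\xi_{ij}$;
- the variables $s_a$ with $a\subset\{1,\dots,i-1\}$.

These subspaces increase with $k$, and $V_0=\{0\}$.

**Theorem 2** [Properties of the Function (2.4)]

The following hold, with $\varepsilon_0=C\rho^{-1/2}$.

(i) $f$ is real analytic and $\mu$-strongly convex, its Hessian is $C$-Lipschitz, and $1/(20m)\le f(0)-f^*\le C/m$.

(ii) $f(x)\ge f(0)-b^{-4}/m$ for all $x\in V_{k^*}$.

(iii) If $k<k^*$ and $x\in V_k$, then $V_{k+1}$ contains an $\varepsilon_0$-Newton direction at $x$.

(iv) There is a number $K$ such that $\|N+x\|_H\le\varepsilon_0\nu+K$ for all $x\in X$.

We begin with the derivatives of $f$. Let $\pi_l=e^{P_l/\tau}/\sum_{l'}e^{P_{l'}/\tau}$ and $\pi_a=\sum_{l\in a}\pi_l$. For a direction $p$ with entries $p_a$ and $p_{lj}$, put

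$$u_l[p]=\sum_jp_{lj},\qquad P_l'[p]=-u_l[p]-\sum_{a\ni l}(1-\kappa_a')p_a .$$

Then

$$g^Tp=\sum_l\pi_lP_l'[p]+\sum_a\omega'(s_a)p_a+\sum_l\frac{u_lu_l[p]}T+\sum_{l,j}\big(\varphi'(\xi_{lj})+\mu\xi_{lj}\big)p_{lj}. \tag{2.5}$$

The Hessian is a sum $H=H^0+H^1$, where

$$p^TH^0p=\sum_a(\pi_a\kappa_a''+\omega'')p_a^2+\sum_l\frac{u_l[p]^2}T+\sum_{l,j}(\varphi''+\mu)p_{lj}^2, \tag{2.6}$$

$$0\le p^TH^1p=\frac1\tau\operatorname{Var}_\pi P'[p]\le\frac1\tau\sum_l\pi_lP_l'[p]^2. \tag{2.7}$$

The essential estimate is a lower bound on $\nu$ which is valid on the whole of $V_k$.

**Lemma 2**

*If* $x\in V_k$, where $k=(i-1)W+j<k^*$, $a_\ell$ is the node of level $\ell$ containing $i$, and $\pi_+=\sum_{l>i}\pi_l$,

*Then*

$$\|\xi_l\|_1\le2\sqrt W\nu+3W\qquad\text{for every leaf }l, \tag{2.8}$$

$$S:=\sum_{\ell=0}^h\pi_{a_\ell}R_\ell+\pi_+T\le C\nu^2/\rho. \tag{2.9}$$

**Proof** Let $p$ equal $\xi_l$ on block $l$ and vanish elsewhere. By (2.1) and (2.5)–(2.7),

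$$g^Tp\ge\|\xi_l\|^2-3\sqrt W\|\xi_l\|,\qquad\|p\|_H\le2\|\xi_l\|.$$

Now (1.1) gives $\|\xi_l\|\le2\nu+3\sqrt W$, and (2.8) follows.

Since $S\le CT$ and $\rho\le b$, inequality (2.9) holds if $\nu^2\ge bT$. Assume from now on that $\nu^2<bT=b^8W$. Then (2.8) gives $|u_l|\le5b^4W$ for every $l$. We have $P_i=-ib\tau-u_i$, and $P_l=-lb\tau$ for $l>i$. Therefore

$$\pi_+\le Ce^{-b}. \tag{2.10}$$

We next bound the variables $s_a$ from below. Suppose $s_a\le-\tau$. Apply (1.1) with $p_a=1$ and all other entries zero. Both terms of $g^Tp$ are negative, so (2.2) and (2.3) give

$$\omega'(s_a)^2\le\frac{\nu^2}\tau\big(4+3|\omega'(s_a)|\big)\le b^{-8}\big(4+3|\omega'(s_a)|\big).$$

Hence $m|s_a|\le|\omega'(s_a)|\le3b^{-4}$. Since $\tau\le b^{-4}/m$, we conclude that

$$s_a\ge-3b^{-4}/m\qquad\text{for every node }a. \tag{2.11}$$

Call a node $c$ *heavy* if $\pi_c\ge b^{-4}$. Such a node contains a leaf $l$ with $\pi_l\ge b^{-4-h}$, and so

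$$P_l\ge P_i-(4+h)\tau\log b\ge-Cb^{-4}/m .$$

The expression $s-\kappa_a(s)$ is at least $s/2$ for $s\ge0$, and at least $3s/2$ for $s<0$. The definition of $P_l$ and (2.11) therefore give $|s_c|\le Cb^{-4}/m$. By (2.3),

$$|\omega'(s_c)|\le Cb^{-4},\qquad\omega''(s_c)\le2m\qquad\text{for heavy }c. \tag{2.12}$$

Now fix $\ell$ such that $\bar\pi:=\pi_{a_\ell}\ge b^{-2}$. The leaves of $a_\ell$ which precede $i$ form a disjoint union of at most $hb$ nodes of level less than $\ell$. Set $p_c=1$ for the heavy nodes among them, set $p_{i,j+1}=1$, and let all other entries of $p$ vanish.

Then $P_l'[p]\in[-\frac32,-\frac12]$ if $l=i$ or $l$ belongs to one of these heavy nodes, and $P_l'[p]=0$ otherwise. By (2.10), the leaves of the first kind have total weight at least $\bar\pi-Cb^{-3}$. Recall that $\xi_{i,j+1}=0$ and $|u_i|/T\le5b^{-3}$. From (2.5) and (2.12) we obtain

$$-g^Tp\ge\bar\pi/2-Cb^{-3}\ge\bar\pi/4 .$$

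Moreover, since $\bar\pi/R_{\ell-1}\ge1/T$,

$$\|p\|_H^2\le\frac{9\bar\pi}{4\tau}+\frac{\bar\pi}{R_{\ell-1}}+2hbm+\frac1T+\mu\le\frac{C\bar\pi}{R_{\ell-1}} .$$

Inequality (1.1) now gives $\bar\pi R_{\ell-1}\le C\nu^2$, that is, $\bar\pi R_\ell\le C\nu^2/\rho$.

This applies to the root, whose weight is one, so $R_h\le C\nu^2/\rho$. A term of $S$ with $\pi_{a_\ell}<b^{-2}$ is at most $R_h$. By (2.10), the same is true of $\pi_+T$. This proves (2.9). ∎

**Proof of Theorem 2**

*(i) and (ii).* Analyticity is clear. Each $P_l$ is convex, and (2.6) gives $p^THp\ge\mu\|p\|^2$. Along a unit direction, the first three derivatives of $P_l$ are bounded by $C\gamma$, $C\gamma^2/W$ and $C\gamma^3/W^2$. The third derivative of the first term in (2.4) is

$$\mathrm E_\pi P'''+\frac3\tau\operatorname{Cov}_\pi(P',P'')+\frac1{\tau^2}\mathrm E_\pi(P'-\mathrm E_\pi P')^3 .$$

It is bounded by $C\gamma^3/W^2=C$. The other terms contribute at most $C(1+\gamma^3m^2/T)\le C$. Hence the Hessian is $C$-Lipschitz. Also $\|\nabla f(0)\|\le C\gamma$, so $f(0)-f^*\le C\gamma^2/\mu=C/m$.

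On $V_{k^*}$ we have $f\ge P_{b^h}=-b^{-4}/m$. Since $f(0)\le0$, this proves (ii). At the point whose root variable is $1/(4m)$ and whose other variables vanish,

$$f\le-\frac1{8m}+\frac1{16m}=-\frac1{16m}.$$

Together with $f(0)\ge-b^{-4}/m$, this completes (i).

*(iii).* We remove two small vectors from $N$.

Call a node *hidden* if it is not contained in $\{1,\dots,i-1\}$. Let $N'$ be the restriction of $N$ to the hidden nodes and to the blocks $l>i$. The point $x$ vanishes on these variables. By (2.6),

$$A^2:=N'^TH^0N'\ge\sum_{a\text{ hidden}}\frac{\pi_aN_a^2}{R_{\ell(a)}}+\sum_{l>i}\frac{u_l[N]^2}T .$$

For a leaf $l$, let $r_l$ be the sum of $R_{\ell(a)}$ over the hidden nodes containing $l$, increased by $T$ if $l>i$. Then $r_l\le CT$ and $\sum_l\pi_lr_l\le CS$. The Cauchy-Schwarz inequality gives $\sum_l\pi_lP_l'[N']^2/r_l\le A^2$. Consequently

$$|g^TN'|=\Big|\sum_l\pi_lP_l'[N']\Big|\le C\sqrt S\,A,\qquad N'^TH^1N'\le\frac{CT}\tau A^2 .$$

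The matrix $H^0$ does not couple different nodes or blocks, so $N'^TH^0N=A^2$. Multiplying the equation $HN=-g$ by $N'^T$, we find

$$A^2=-g^TN'-N'^TH^1N\le CA\big(\sqrt S+\nu\sqrt{T/\tau}\big).$$

By (2.9),

$$\|N'\|_H\le CA\le C\nu/\sqrt\rho. \tag{2.13}$$

It remains to treat block $i$. Apart from the last sum in (2.4), $f$ depends on this block only through $u_i$. Hence there is a number $\lambda$ such that the corresponding rows of the Newton system read

$$D_eN_{ie}+\varphi'(\xi_{ie})+\mu\xi_{ie}=\lambda,\qquad D_e=\varphi''(\xi_{ie})+\mu\qquad(1\le e\le W).$$

By (2.1), $|N_{ie}-\lambda/D_e|\le|\xi_{ie}|$. Summing over $e$,

$$|\lambda|\sum_eD_e^{-1}\le|u_i[N]|+\|\xi_i\|_1\le C\sqrt T\,\nu .$$

In the last step we used (2.6), (2.8) and $W\le S\le C\nu^2$.

For $e>j$ we have $D_e=\mu$ and $N_{ie}=\lambda/\mu$. The sum $Z$ of these entries therefore satisfies $|Z|\le C\sqrt T\nu$. Let $N''$ consist of these entries, with $Z$ subtracted from entry $(i,j+1)$. Then $u_i[N'']=0$, and $\varphi''$ vanishes on the support of $N''$. Thus

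$$\|N''\|_H^2=\mu\|N''\|^2\le\mu Z^2\le C\nu^2/b. \tag{2.14}$$

The vector $N-N'-N''$ belongs to $V_{k+1}$. By (2.13) and (2.14), it is an $\varepsilon_0$-Newton direction.

*(iv).* Here $K$ denotes numbers independent of $x$. The vector $H^0x-g$ is bounded on $X$, because $t\varphi''-\varphi'$, $s\kappa_a''$ and $\kappa_a'$ are bounded. Since $N+x=H^{-1}(Hx-g)$ and $0\preceq H^1\preceq H$,

$$\|N+x\|_H\le(x^TH^1x)^{1/2}+K .$$

By (2.1), $s^2\omega''(s)\ge(s^2-m^{-4})/T$. Hence

$$x^TH^1x\le\frac C\tau\Big(\sum_lu_l^2+\sum_as_a^2\Big)\le\frac{CT}\tau\|x\|_H^2+K .$$

Finally $\|x\|_H\le\nu+\|N+x\|_H$ and $T/\tau=b^{-9}$, which gives (iv). ∎

## §3. THE LOWER BOUND FOR GENERAL METHODS

Theorem 2 already applies to methods which move only in the span of the $\varepsilon$-Newton directions. We now include the gradients, and then remove the span condition for deterministic methods.

**Theorem 3** [Optimality of the Exponent 7/16]

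For every $\delta>0$ there are $c>0$ and $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$ and $\varepsilon\ge\Delta^{-c}$, and let $J$ be any positive integer. There is a dimension $n$ such that, for every method of kind (D) or (S) which makes fewer than $J$ evaluations and requests at most

$$\Delta^{7/16-\delta}$$

$\varepsilon$-Newton directions, there are a real analytic $f\in\mathcal F(\Delta)$ on $R^n$ and admissible answers for which the output $x$ satisfies

$$f(x)-f^*\ge\tfrac12\big(f(0)-f^*\big)>1 .$$

For the proof, we attach very stiff variables to the function $f$ of Section 2. On the space $X\times X^J\times R^J$, with points $z=(y,w,e)$, define

$$\hat f(z)=f(x)+\frac\Lambda2\Big(\sum_{j=1}^Jj\|w_j\|^2+\|e\|^2\Big),\qquad x=y+J^{-1/2}\sum_{j=1}^Jw_j. \tag{3.1}$$

For $\Lambda\ge2\mu$, this function is $\mu/2$-strongly convex and has a $C$-Lipschitz Hessian. Its minimum value and its value at zero are those of $f$.

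For $r\ge1$, let $Z_{k,r}$ be the subspace of all points of the form

$$y=v+c_0,\qquad w_j=J^{-1/2}\sum_{t=0}^{r-1}j^tc_t,\qquad v\in V_k,\quad c_t\in X,\quad e\in R^J. \tag{3.2}$$

The components of $\nabla\hat f(z)$ are $g$, $J^{-1/2}g+\Lambda jw_j$ and $\Lambda e$, where $g=\nabla f(x)$. Therefore

$$z\in Z_{k,r}\quad\Longrightarrow\quad\nabla\hat f(z)\in Z_{k,r+1}. \tag{3.3}$$

**Lemma 3**

*If* $\Lambda$ is sufficiently large and $1\le r\le J$,

*Then*

(i) for $k<k^*$, the space $Z_{k+1,r}$ contains a $2\varepsilon_0$-Newton direction of $\hat f$ at each $z\in Z_{k,r}$, and its last component can be taken to be $-e$;

(ii) $\hat f(z)-f^*\ge\frac12(f(0)-f^*)$ for all $z\in Z_{k^*,r}$.

**Proof** A polynomial of degree less than $J$ is determined by its values at $1,\dots,J$. Thus $c_0$ in (3.2) is a linear function of $w$, and

$$\|x-v\|\le K_J\|w\|, \tag{3.4}$$

where $K_J$ depends only on $J$. In the variables $(x,w,e)$, the function $\hat f$ is separable. Its Newton direction is $(N(x),-w,-e)$, and its decrement satisfies $\hat\nu^2\ge\nu(x)^2+\Lambda\|w\|^2$.

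Let $K$ be as in Theorem 2(iv). We distinguish two cases.

*Case (a):* $\hat\nu\ge K/\varepsilon_0$. Take the direction $-z$. Its error is $\|N(x)+x\|_{H(x)}\le2\varepsilon_0\hat\nu$.

*Case (b):* $\hat\nu<K/\varepsilon_0$. By Lemma 1(iii), applied after scaling, $x$ lies in a bounded set independent of $\Lambda$. By (3.4), $\|x-v\|=O(\Lambda^{-1/2})$ uniformly. Let $p\in V_{k+1}$ be an $\varepsilon_0$-Newton direction of $f$ at $v$, and take the direction $(v+p,0,0)-z$. Its error is

$$\|p+v-x-N(x)\|_{H(x)}\le\varepsilon_0\nu(x)+o(1)\qquad(\Lambda\to\infty).$$

The remainder is uniform, because $H$, $N$ and $\nu$ are uniformly continuous on bounded sets. By Theorem 2(i), (ii) and Lemma 1(iii), $\nu$ is bounded away from zero on $V_{k^*}$. For large $\Lambda$ the error is therefore at most $2\varepsilon_0\hat\nu$. This proves (i).

For (ii) we may assume $\hat f(z)\le f(0)$. Then $x$ is again bounded and $\|x-v\|=O(\Lambda^{-1/2})$. By Theorem 2(ii), $\hat f(z)\ge f(x)\ge f(0)-2b^{-4}/m$ for large $\Lambda$. Since $f(0)-f^*\ge1/(20m)$, the assertion follows. ∎

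**Proof of Theorem 3** Consider first a span method applied to $\hat f$. Suppose it requests at most $k^*$ directions, and answer as in Lemma 3(i). By (3.3) and induction, after $r-1$ evaluations, of which $k$ included a direction, all vectors received lie in $Z_{k,r}$. The output lies in $Z_{k^*,J}$, and Lemma 3(ii) applies.

For a deterministic method we construct an orthogonal map $O$ during the run, and use the function $\hat f\circ O$. At each stage $O$ is an isometry from the span of all previous points and answers into $Z_{k,r}$.

If the next point has a component orthogonal to this span, extend $O$ by mapping the normalized component to an unused coordinate vector of the block $e$. This vector is orthogonal to the previous image, since the last component of every answer is a multiple of that of the point queried. The image of the new point lies in $Z_{k,r}$. Compute the answers there, extend $O^{-1}$ isometrically to them, and return their preimages.

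Treat the output as one further point. At most $J$ coordinate vectors of the block $e$ are used. At the end, extend $O$ to the whole space. All answers are admissible for $\hat f\circ O$, and Lemma 3(ii) again applies.

It remains to count. Normalize $\hat f$ as in Section 1, using the modulus $\mu/2$ and a Lipschitz bound $C\ge1$. By Theorem 2(i), its initial gap then lies between $C^{-1}b^{16q+32}$ and $Cb^{16q+32}$, because

$$\frac1{m\mu^3}=b^{16q+32}.$$

On the other hand,

$$k^*\ge\tfrac12b^{7q-13},\qquad2\varepsilon_0\le Cb^{-1/(2h+2)} .$$

Choose $q$ with $(7q-13)/(16q+32)>7/16-\delta$. Choose $0<c<1/((2h+2)(16q+32))$, and let $b$ be the largest integer with $Cb^{16q+32}\le\Delta$. For large $\Delta$ the initial gap exceeds $2$, and we have $k^*\ge\Delta^{7/16-\delta}$ and $2\varepsilon_0\le\Delta^{-c}$. None of these choices depends on $J$. ∎

**Remark 1** For $\varepsilon<1$, condition (2) holds if and only if $d=-B^{-1}g$ for a symmetric matrix $B$ with

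$$(1-\varepsilon)H^{-1}\preceq B^{-1}\preceq(1+\varepsilon)H^{-1}. \tag{3.5}$$

Indeed, (3.5) clearly implies (2). Conversely, take for $H^{1/2}B^{-1}H^{1/2}-I$ a multiple of a reflection which maps $H^{-1/2}g$ to $H^{1/2}(N-d)$. For $\varepsilon\le1/2$, every matrix satisfying (3.5) is accurate enough for the method of the next section.

## §4. THE CURVED CHORD METHOD

We return to the normalization $\mu=M=1$. The method works in phases and uses no linesearch. A phase receives a point, called its center, and a bound $E\ge1$ on the gap $f-f^*$ at that point. In describing and analyzing a phase, we take the center as the origin. The absolute constants $c_0\le1$ and $C_0\ge1$ are fixed in the proofs.

**One phase**

*choose:* a symmetric matrix $B$ with $\frac12H(0)\preceq B\preceq2H(0)$, and factorize it.

*define:* the least integer $p\ge0$ with $2^{2^p}\ge E$, and weights $w_0,\dots,w_p$ of sum one, with $w_i$ proportional to $2^{-2^i}$. Put

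$$\theta_i=1-2^{-i-1},\qquad\sigma=c_0E^{-1/4},\qquad L=C_0E^{1/3},\qquad t=\sqrt{\sigma/L},$$

$$F(x)=\sum_{i=0}^pw_if(\theta_ix),\qquad\Phi(x)=F(x)+\frac\sigma2\|x\|_B^2 .$$

*compute,* starting from $x_0=v_0=0$:

$$d_k=\frac{v_k-x_k}{1+t},\qquad z_k=-\frac2\sigma B^{-1}\nabla\Phi(x_k+td_k).$$

*update:*

$$x_{k+1}=x_k+td_k+\tfrac12t^2z_k,\qquad v_{k+1}=x_k+(x_{k+1}-x_k)/t .$$

*stop* after $\lceil t^{-1}\log(16E/t^2)\rceil$ iterations, at a point $\bar x$. The next center is $\bar x/2$.

The complete method first performs $\lceil\log_2\Delta\rceil$ preliminary phases with $E=2\Delta$. It then performs phases with $E=2\Delta(7/8)^j$, $j=0,1,\dots$, as long as $E\ge1$.

The inner iteration is Nesterov's constant step scheme [12, Section 2.2], written in the form (1). The point of the construction is the choice of $F$ and of the centers, which keeps the old Hessian useful throughout a phase.

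**Theorem 4** [Complexity of the Curved Chord Method]

Let $f\in\mathcal F(\Delta)$, where $\Delta\ge2$ is known. The method finds a point with $f-f^*\le1$ using $O(\log\Delta)$ factorizations and $O(\Delta^{7/24}\log^2\Delta)$ iterations. Each iteration requires one solve with the current factorization and $O(\log\log(4\Delta))$ gradients. The implied constants are absolute.

We need two lemmas. The first shows that, inside a level set, the growth of the Hessian is controlled by function values.

**Lemma 4**

*If* $f(a)\le f^*+D$ and $f(0)\le f^*+D$, where $D>0$, and $0<\lambda<1$,

*Then*

$$H((1-\lambda)a)\preceq\lambda^{-1}H(0)+3\lambda^{-2}D^{1/3}I .$$

**Proof** Put $x=(1-\lambda)a$. Convexity gives $f(x\pm y)\le(1-\lambda)f(a)+\lambda f(\pm y/\lambda)$. Average the two inequalities and expand both sides. Since $f(x)\ge f^*$,

$$\frac12y^TH(x)y-\frac{\|y\|^3}6\le D+\frac1{2\lambda}y^TH(0)y+\frac{\|y\|^3}{6\lambda^2}.$$

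Now take $\|y\|=D^{1/3}$. ∎

**Lemma 5**

*If* $C_0$ is a sufficiently large absolute constant and $f(0)-f^*\le E$,

*Then*, with $\Phi^*=\min\Phi$,

$$\Phi(\bar x)\le\Phi^*+\tfrac18,\qquad\|\nabla\Phi(\bar x)\|_{B^{-1}}^2\le\sigma .$$

**Proof** Note that $f^*\le\Phi^*\le\Phi(0)\le f^*+E$. On the set $\Omega=\{\Phi\le\Phi^*+20E\}$ we therefore have $f(\theta_ix)-f^*\le21E/w_i$. Since $w_0\ge1/2$, strong convexity also gives $\|x\|=O(\sqrt E)$ there.

For $i<p$, apply Lemma 4 with $a=\theta_{i+1}x$ and $\lambda=1-\theta_i/\theta_{i+1}\ge2^{-i-2}$. This yields

$$H(\theta_ix)\preceq2^{i+2}H(0)+3\cdot4^{i+2}(21E/w_{i+1})^{1/3}I .$$

For $i=p$, use $H(\theta_px)\preceq H(0)+\|x\|I$ and $w_p\le2/E$. The sums $\sum2^iw_i$ and $\sum4^iw_iw_{i+1}^{-1/3}$ are bounded by absolute constants, and $I\preceq H(0)\preceq2B$. Hence, for a suitable $C_0$,

$$\nabla^2\Phi\preceq LB\qquad\text{on }\Omega .$$

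In the rest of this proof, norms and inner products are those of $B$. Let $y$ satisfy $\Phi(y)<\Phi^*+20E$, and let $G=B^{-1}\nabla\Phi(y)$. The segment from $y$ to $y-G/L$ cannot leave $\Omega$, since Taylor's formula gives $\Phi\le\Phi(y)$ up to any first exit. Thus

$$\Phi(y-G/L)\le\Phi(y)-\frac{\|G\|^2}{2L},\qquad\|G\|^2\le2L(\Phi(y)-\Phi^*). \tag{4.1}$$

Let $x^\circ$ minimize $\Phi$, and put

$$U_k=\Phi(x_k)-\Phi^*+\frac\sigma2\|v_k-x^\circ\|^2 .$$

We show by induction that $U_k\le2E(1-t)^k$. For $k=0$ this follows from strong convexity.

Assume it for $k$, and put $y=x_k+td_k$. Both $x_k$ and $v_k$ are within $2\sqrt{E/\sigma}$ of $x^\circ$, so $\|y-x_k\|\le4\sqrt{E/L}$. By (4.1) at $x_k$ and the same first exit argument,

$$\Phi(y)-\Phi^*\le2E+8E+8E<20E .$$

So (4.1) applies at $y$. We have $x_{k+1}=y-G/L$ and $v_{k+1}-x^\circ=u-tG/\sigma$, where

$$u=(1-t)(v_k-x^\circ)+t(y-x^\circ),\qquad tu=t(y-x^\circ)+(1-t)(y-x_k).$$

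Therefore

$$U_{k+1}\le\Phi(y)-\Phi^*+(1-t)\frac\sigma2\|v_k-x^\circ\|^2+t\frac\sigma2\|y-x^\circ\|^2-\langle G,tu\rangle .$$

Strong convexity gives

$$\langle G,y-x^\circ\rangle\ge\Phi(y)-\Phi^*+\frac\sigma2\|y-x^\circ\|^2,\qquad\langle G,y-x_k\rangle\ge\Phi(y)-\Phi(x_k).$$

It follows that $U_{k+1}\le(1-t)U_k$. At termination $\Phi(\bar x)-\Phi^*\le t^2/8$, and (4.1) gives the gradient bound. ∎

**Proof of Theorem 4** Consider one phase, with new center $x_+=\bar x/2$. The mean $\bar\theta=\sum w_i\theta_i$ lies in $[\frac12,1]$, and $f(\bar\theta\bar x)\le F(\bar x)$. With $\lambda=1/(2\bar\theta)\in[\frac12,1]$, convexity gives

$$f(x_+)\le(1-\lambda)f(0)+\lambda F(\bar x). \tag{4.2}$$

By Lemma 5, $f(x_+)\le f(0)+1/8$. The bound $E=2\Delta$ therefore remains valid during and after the preliminary phases.

We next follow the quantity

$$K=\|x^*\|_{H(0)}^2/E^{5/4}$$

from one phase to the next. We have $\|x^*\|_B^2\le2KE^{5/4}$ and, by Lemma 5, $\sigma\|\bar x\|_B^2\le4E$. Write $\nabla F(\bar x)=\nabla\Phi(\bar x)-\sigma B\bar x$. The gradient bound of Lemma 5 then gives

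$$\nabla F(\bar x)^T(\bar x-x^*)\le\sqrt\sigma\|\bar x\|_B-\sigma\|\bar x\|_B^2+3\sqrt{\sigma E}\,\|x^*\|_B\le E+5E\sqrt K .$$

Let $D_f(a,x)=f(a)-f(x)-\nabla f(x)^T(a-x)$, and define $D_F$ in the same way. Since $D_f\ge0$, $w_0\ge1/2$ and $F(x^*)\le f^*+E/2$,

$$\tfrac12D_f(x^*/2,x_+)\le D_F(x^*,\bar x)\le2E+5E\sqrt K .$$

Also $f(x_+)-f^*\le2E$ and $-\nabla f(x_+)^Tx_+\le f(0)-f(x_+)\le E$. Hence

$$\nabla f(x_+)^T(x_+-x^*)=2\nabla f(x_+)^T(x_+-x^*/2)-\nabla f(x_+)^Tx_+\le13E+20E\sqrt K .$$

Apply Lemma 1(i) at $x_+$, where $r\le(4E)^{3/2}$. The bound used in the next phase is at least $7E/8$. We conclude that the next value $K_+$ satisfies

$$K_+\le C_1(1+\sqrt K), \tag{4.3}$$

where $C_1\ge1$ is an absolute constant independent of $c_0$.

Initially $K\le5E^{1/4}$, by Lemma 1(ii). By (4.3), the quantity $\log_2(\max(K,1)/(4C_1^2))$ is, after each phase, at most half its previous value. Thus $K\le8C_1^2$ in all phases after the preliminary ones.

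Choose $c_0=1/(64C_1^2)$. In these phases $\frac\sigma2\|x^*\|_B^2\le E/8$, so

$$F(\bar x)-f^*\le\Phi(x^*)-f^*+\frac18\le\frac E2+\frac E8+\frac18\le\frac{3E}4 .$$

By (4.2), $f(x_+)-f^*\le7E/8$. All the bounds $E$ used by the method are therefore valid, and the final center has gap at most one.

There are $O(\log\Delta)$ phases. Each has $O(E^{7/24}\log(2E))$ iterations, because $L/\sigma=(C_0/c_0)E^{7/12}$. Each iteration uses $p+1$ gradients and one solve. ∎

**Remarks**

(i) Theorems 1 and 3 determine the exponent for every fixed $\varepsilon\in(0,1/2]$. In this setting no choice of curve brings SOSD to the exponent $1/4$ of cubic regularization, or to the exponent $7/24$ of Theorem 4.

(ii) The proof of Theorem 3 uses the errors allowed by (2) in an essential way. These errors are small in the Hessian norm, and need not be small in the Euclidean norm. We do not know whether $7/16$ remains optimal over all methods when the directions are exact.

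(iii) The growth of the dimension and of the condition number with $J$ cannot be avoided. If either were bounded, sufficiently many values and gradients would solve the problem without any Newton direction.

(iv) We do not claim that the exponent $7/24$ is optimal. The constants in Section 4 were chosen for the proof, and no computational tests are reported.
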